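# A Short Proof for Bias-Corrected Composite Quantile Inference in Regression Discontinuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Huang and Zhan (2022): in a regression discontinuity design, the bias-corrected and standard error-adjusted *t*-statistic based on local composite quantile regression is asymptotically standard normal. The estimator is centered at an explicit point where the leading terms of the expected score cancel exactly. The subgradient inequality then gives a linear representation, which also holds in mean square. The proof covers heteroskedastic errors, kernels with unbounded support and the whole range $nh^7\to0$. We also state the smoothness of the error density that the theorem implicitly requires, and show by example that it cannot be dropped.

## 1 Introduction

A regression discontinuity (RD) design identifies a treatment effect as the jump of a regression function at a cutoff. Inference therefore rests on nonparametric estimates at a boundary, where smoothing bias matters. Calonico et al. (2014) subtract an estimate of this bias and enlarge the standard error to account for the subtraction.

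Huang and Zhan (2022, henceforth HZ) carry this approach over to the local composite quantile regression (LCQR) of Kai et al. (2010). Their main result, Theorem 3, is the asymptotic normality of the adjusted *t*-statistic. Its proof, the only one we know, imports a boundary limit theorem from Kai et al. (2009) that rests on a quadratic approximation of the loss. It then expands the bias of two fits through partitioned matrices and assembles six variance and covariance terms. Two further points need attention on that route. The expected score at the usual centering can diverge when only $nh^7\to0$ is assumed, and a limit in distribution does not determine the variance in the denominator of the statistic.

This paper makes three contributions. First, we replace the bias expansions by a choice of center: the least squares fit to the noiseless Taylor polynomial, shifted by the quantiles of the kernel-weighted error distribution. At this point the expected score is negligible, by the normal equations and the symmetry of the errors. Second, we linearize the estimator directly from the subgradient inequality. No approximation of the loss, convexity lemma or empirical process bound is used, and the only outside tools are Hoeffding's inequality, Lindeberg's theorem and basic weak convergence. These two steps also settle both points raised above. Third, we reduce the adjusted variance to a single term and show how smooth the error density must be.

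Several ingredients have precedents. Guerre and Sabbah (2012) center local quantile estimators at the population minimizer, which they study with the implicit function theorem; our center is an explicit substitute. Angrist et al. (2006) relate misspecified quantile regression to weighted least squares. The use of monotonicity or convexity to avoid uniform approximations goes back at least to Jurečková (1977); see also Pollard (1991), Hjort and Pollard (1993) and Brunel (2025). The limiting step we use is the device of Minty (1962). Kato (2011) establishes moment convergence for bootstrapped quantile regression through uniform integrability.

Section 2 describes the model and the estimator. Section 3 states the theorems, Section 4 gives two complements, and Section 5 concludes. The proofs are in the Supplement, where Sections S.1 and S.2 contain the entire proof of the main theorem.

## 2 The RD model and the LCQR estimator

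### 2.1 Setup and notation

The cutoff is $0$. We observe independent samples of sizes $n_+$ and $n_-$ above and below it, with

$$Y_{\pm,i}=m_\pm(X_{\pm,i})+\sigma_\pm(X_{\pm,i})\,\epsilon_{\pm,i}.$$

Within each sample the pairs $(X_i,\epsilon_i)$ are i.i.d., and $\epsilon_i$ is independent of $X_i$ with unit variance. The sharp treatment effect is $\tau_{\rm sharp}=m_+(0)-m_-(0)$.

Replacing $X$ by $-X$ exchanges the two sides. We therefore describe the side $X\ge0$ and omit the sign. Let $f_X$ be the density of $X$, and let $F$ and $f$ be the distribution function and density of $\epsilon$. For a kernel $K$ and a bandwidth $h$, put

$$u_i=X_i/h,\qquad K_i=K(u_i),\qquad N=nhf_X(0),\qquad \mu_j=\int_0^\infty u^jK(u)\,du .$$

### 2.2 The estimator and the assumptions

Fix $q\ge1$. For $k=1,\dots,q$, let $\tau_k=k/(q+1)$, $c_k=F^{-1}(\tau_k)$ and $\rho_k(y)=y\{\tau_k-I(y<0)\}$. For a degree $p\ge1$, define

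$$z_{p,k}(u)=e_k+u\,e_{q+1}+\dots+u^pe_{q+p}\in\mathbb R^{q+p},$$

where the $e_j$ are the coordinate vectors. The LCQR fit $\hat\theta_p$ is any measurable minimizer of

$$L(\theta)=\sum_{i,k}K_i\,\rho_k\big(Y_i-z_{p,k}(u_i)^T\theta\big).\tag{1}$$

It has $q$ intercepts and $p$ common slopes. With $\ell=(e_1+\dots+e_q)/q$, the estimator of $m(0)$ is $\hat m=\ell^T\hat\theta_1$.

The following assumptions apply on each side.

**Assumption 1.** $m$ is three times continuously differentiable at $0$.

**Assumption 2.** $\sigma$ is positive, and is differentiable at $0$.

**Assumption 3.** $K$ is symmetric and nonnegative, $\mu_0>0$, and $|u|^jK(u)$ is bounded for every $j\ge0$.

**Assumption 4.** $f_X$ is positive and differentiable at $0$.

**Assumption 5.** $f$ is symmetric and positive.

**Assumption 6.** $h\to0$, $nh\to\infty$ and $nh^7\to0$.

These are the assumptions of HZ with their conventions written out. In particular, HZ use all moments of the kernel, which we express as tail decay. Assumption 3 allows the Gaussian kernel as well as the usual compactly supported ones.

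HZ also expand $F$ around each $c_k$ without stating a smoothness condition. We use the following one.

**Condition R.** There is a continuous, increasing, concave function $\omega$ on $[0,\infty)$, with $\omega(0)=0$ and $\omega(y)\ge y$, such that $|f(y)-f(c_k)|\le C\omega(|y-c_k|)$ near each $c_k$ and $nh^5\omega(h)^2\to0$.

If $f$ is Lipschitz at each $c_k$, take $\omega(y)=y$; Condition R then holds for every bandwidth in Assumption 6. This covers all five error distributions studied by HZ. If $nh^5=O(1)$, continuity of $f$ at each $c_k$ is enough. Section 4.2 shows that the theorem is false if Condition R is simply omitted.

## 3 Inference at the cutoff

### 3.1 Sharp designs

Fix $p\ge2$ and estimate $m''(0)$ by $\hat m^{(2)}=2h^{-2}e_{q+2}^T\hat\theta_p$. HZ take $p=2$ in their text and $p=3$ in their supplement. The bias-corrected estimators are

$$\hat m^{\rm bc}=\hat m-\tfrac12a\,\hat m^{(2)}h^2,\qquad a=\frac{\mu_2^2-\mu_1\mu_3}{\mu_0\mu_2-\mu_1^2},\qquad \hat\tau^{\rm bc}_{\rm sharp}=\hat m_+^{\rm bc}-\hat m_-^{\rm bc}.\tag{2}$$

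Let $f_k=f(c_k)/\sigma(0)$ and $\tau_{kk'}=\min(\tau_k,\tau_{k'})-\tau_k\tau_{k'}$. The matrix

$$S_p=\sum_kf_k\int_0^\infty z_{p,k}z_{p,k}^TK\,du$$

is positive definite, because a nonzero polynomial has finitely many roots. Define

$$g_k=\ell^TS_1^{-1}z_{1,k}-a\,e_{q+2}^TS_p^{-1}z_{p,k},\qquad V=\sum_{k,k'}\tau_{kk'}\int_0^\infty g_kg_{k'}K^2\,du.\tag{3}$$

As in HZ's Theorem 1, variances are conditional on the running variables $\mathbf X$. Bandwidths and error distributions may differ across the cutoff.

**Theorem 1** (HZ, Theorem 3). *Under Assumptions 1–6 and Condition R, $V_\pm>0$ and, as $n_+,n_-\to\infty$,*

$$\operatorname{Var}(\hat\tau^{\rm bc}_{\rm sharp}\mid\mathbf X)=\Big(\frac{V_+}{N_+}+\frac{V_-}{N_-}\Big)\{1+o_p(1)\}.$$

*If $\tau_{\rm sharp}=\tau_0$, then*

$$t^{\rm adj}_{\rm sharp}=\frac{\hat\tau^{\rm bc}_{\rm sharp}-\tau_0}{\sqrt{\operatorname{Var}(\hat\tau^{\rm bc}_{\rm sharp}\mid\mathbf X)}}\ \xrightarrow{d}\ \mathcal N(0,1).$$

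**Remark 1.** Lemma 2 with $p=1$ also yields the asymptotic bias $\frac12am''(0)h^2$ and the variance of the uncorrected estimator, as in HZ's Theorem 1. The remainder it gives for the exact conditional bias is $o_p(N^{-1/2})$. This is $o_p(h^2)$ when $nh^5$ stays away from zero.

### 3.2 Fuzzy designs

Following HZ, let the treatment variable $T$ satisfy a model of the same form, with its own bandwidths. The error pairs for $(Y,T)$ are i.i.d. and independent of $X$. The null hypothesis is $m_{Y+}(0)-m_{Y-}(0)=\tau_0\{m_{T+}(0)-m_{T-}(0)\}$. Put

$$\tilde\tau^{\rm bc}=(\hat m^{\rm bc}_{Y+}-\hat m^{\rm bc}_{Y-})-\tau_0(\hat m^{\rm bc}_{T+}-\hat m^{\rm bc}_{T-}),\qquad v_n=\sum_\pm\Big(\frac1{N_{Y\pm}}+\frac{\tau_0^2}{N_{T\pm}}\Big).$$

**Theorem 2** (HZ, Theorem 4). *Let Assumptions 1–6 and Condition R hold for $Y$ and $T$, and suppose that $v_n/\operatorname{Var}(\tilde\tau^{\rm bc}\mid\mathbf X)=O_p(1)$. Under the null hypothesis,*

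$$\tilde\tau^{\rm bc}\big/\sqrt{\operatorname{Var}(\tilde\tau^{\rm bc}\mid\mathbf X)}\ \xrightarrow{d}\ \mathcal N(0,1).$$

The variance condition excludes degenerate cases such as $Y=\tau_0T$ with equal bandwidths, where the statistic can be $0/0$.

## 4 Extensions

Neither result in this section is needed for Theorems 1 and 2.

### 4.1 A one-term variance formula

For least squares, bias correction with a common bandwidth amounts to raising the degree of the polynomial (Calonico et al., 2014, Remark 7). The same holds asymptotically for LCQR. Let

$$\Sigma_p=\sum_{k,k'}\tau_{kk'}\int_0^\infty z_{p,k}z_{p,k'}^TK^2\,du .$$

**Proposition 1.** *Under the conditions of Theorem 1 with $p=2$, we have $\hat m^{\rm bc}=\ell^T\hat\theta_2+o_p(N^{-1/2})$ and $V=\ell^TS_2^{-1}\Sigma_2S_2^{-1}\ell$.*

**Remark 2.** In their supplement, HZ take the covariance of $\hat m$ and the estimated bias from a single matrix $S^{-1}\Sigma S^{-1}$. This term must be understood as a covariance between two different fits. Computing it within the quadratic fit overstates $V$, by a factor of $8/5$ for $q=1$ and the triangular kernel (Section S.3).

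### 4.2 Smoothness of the error density

**Proposition 2.** *For each $\alpha\in(0,1)$ there is a model satisfying Assumptions 1–6, with $\alpha$-Hölder error densities and $nh^{5+2\alpha}=1$, in which $t^{\rm adj}_{\rm sharp}\xrightarrow{d}\mathcal N(\delta,1)$ under the null hypothesis for some $\delta>0$.*

Thus the rate in Condition R is sharp for Hölder densities, and no exponent below one suffices for the whole range $nh^7\to0$.

## 5 Conclusions

Up to a remainder that is negligible in mean square, the LCQR estimator is a noiseless least squares fit plus a sum of bounded independent variables. The validity of the adjusted *t*-test then follows from the central limit theorem, in both sharp and fuzzy designs. Like the theorems of HZ, our results use deterministic bandwidths and the true variance, which any ratio-consistent estimator may replace.

## References

Angrist, J., Chernozhukov, V. and Fernández-Val, I. (2006). Quantile regression under misspecification, with an application to the U.S. wage structure. *Econometrica*, 74, 539–563.

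Brunel, V.-E. (2025). Asymptotics of constrained M-estimation under convexity. arXiv:2511.04612.

Calonico, S., Cattaneo, M. D. and Titiunik, R. (2014). Robust nonparametric confidence intervals for regression-discontinuity designs. *Econometrica*, 82, 2295–2326.

Guerre, E. and Sabbah, C. (2012). Uniform bias study and Bahadur representation for local polynomial estimators of the conditional quantile function. *Econometric Theory*, 28, 87–129.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Huang, X. and Zhan, Z. (2022). Local composite quantile regression for regression discontinuity. *Journal of Business & Economic Statistics*, doi:10.1080/07350015.2021.1990072. arXiv:2009.03716.

Jurečková, J. (1977). Asymptotic relations of M-estimates and R-estimates in linear regression model. *Annals of Statistics*, 5, 464–472.

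Kai, B., Li, R. and Zou, H. (2009). Supplementary material to Kai et al. (2010), as cited by HZ.

Kai, B., Li, R. and Zou, H. (2010). Local composite quantile regression smoothing: an efficient and safe alternative to local polynomial regression. *Journal of the Royal Statistical Society B*, 72, 49–69.

Kato, K. (2011). A note on moment convergence of bootstrap M-estimators. *Statistics & Decisions*, 28, 51–61.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29, 341–346.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory*, 7, 186–199.

---

# Supplement

## S.1 Notation

Fix a degree $p\ge1$, and write $z_{ik}=z_{p,k}(u_i)$, $S=S_p$ and $\sigma_i=\sigma(X_i)$. Let $P$ be the quadratic Taylor polynomial of $m$ at $0$. On a small fixed interval $[0,x_0]$,

$$|m(x)-P(x)|\le Cx^3,\qquad|\sigma(x)-\sigma(0)|+|f_X(x)-f_X(0)|\le Cx .$$

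**The design.** For integers $j\ge0$ and $l\ge1$,

$$\frac1N\sum_iu_i^jK_i^l=\int_0^\infty u^jK^l\,du+O_p(h+N^{-1/2}).\tag{A.1}$$

Indeed, the left side has mean $\int_0^\infty u^jK^l(u)f_X(hu)/f_X(0)\,du$. The density ratio is $1+O(hu)$ for $u\le x_0/h$. Larger $u$ contribute $O(h)$, since there $u^jK^l\le Cu^{-2}\le Ch^2$. The variance is at most $1/N$ times the mean for $(2j,2l)$.

By Assumption 6, the remainders in (A.1) tend to zero in probability even after multiplication by $1+\sqrt Nh^2$. Every subsequence has a further subsequence along which they all do so almost surely. It therefore suffices to work with a fixed sequence of designs having this property; unconditional limits in distribution follow by bounded convergence.

From now on, probabilities are conditional on the design, $n$ is large, and $C$ denotes varying constants free of $n$, $i$ and the arguments of the functions being bounded. In particular,

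$$\bar S=N^{-1}\sum_{i,k}K_if_kz_{ik}z_{ik}^T\to S .$$

**The center.** Regress $P(X_i)$ on $1,u_i,\dots,u_i^p$ by least squares with weights $K_i$. Call the coefficients $\beta_0,\dots,\beta_p$ and the residuals $r_i$, and put $\kappa=\frac12m''(0)h^2$. For $p\ge2$ the fit is exact. For $p=1$ only the term $\kappa u_i^2$ is not fitted exactly, and the intercept in the regression of $u_i^2$ on $1,u_i$ is the sample version of $a$. Hence

$$\begin{aligned}p=1:&\quad\beta_0=m(0)+a\kappa+o(N^{-1/2}),\quad|r_i|\le Ch^2(1+u_i)^2;\\ p\ge2:&\quad\beta_0=m(0),\quad\beta_2=\kappa,\quad r_i=0.\end{aligned}\tag{A.2}$$

Next, let $s_k$ be the unique solution of $\sum_iK_i\{F(s_k/\sigma_i)-\tau_k\}=0$, and put $\delta_{ik}=F(s_k/\sigma_i)-\tau_k$. Symmetry of $F$ gives $s_{q+1-k}=-s_k$ and $\delta_{i,q+1-k}=-\delta_{ik}$. Thus $\sum_ks_k=0$ and $\sum_k\delta_{ik}=0$. The center is

$$\theta^\circ=(\beta_0+s_1,\dots,\beta_0+s_q,\ \beta_1,\dots,\beta_p)^T .$$

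It is chosen for the two exact identities

$$\sum_{i,k}K_iz_{ik}\,\delta_{ik}=0,\qquad\sum_{i,k}K_iz_{ik}\,f_kr_i=0.\tag{A.3}$$

In the first, the intercept coordinates vanish on summing over $i$, and the slope coordinates vanish on summing over $k$. The second follows from the normal equations.

**The score.** Put $\hat t=\sqrt N(\hat\theta_p-\theta^\circ)$ and $\eta_{ik}=I(\epsilon_i\le c_k)-\tau_k$, and define

$$\Psi(t)=\frac1{\sqrt N}\sum_{i,k}K_iz_{ik}\Big[I\big\{Y_i\le z_{ik}^T(\theta^\circ+t/\sqrt N)\big\}-\tau_k\Big],\qquad W=\frac1{\sqrt N}\sum_{i,k}K_iz_{ik}\eta_{ik}.$$

The vector $\Psi(t)$ is a subgradient of the convex function $t\mapsto L(\theta^\circ+t/\sqrt N)$, which $\hat t$ minimizes. Therefore

$$\Psi(t)^T(\hat t-t)\le0\qquad\text{for every }t.\tag{A.4}$$

## S.2 Lemmas and proofs for Theorems 1 and 2

The reader may take $\omega(y)=y$ on a first reading. In general, concavity gives $\omega(Ay)\le A\omega(y)$ for $A\ge1$.

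**Lemma 1.** *Under Assumptions 1–6 and Condition R:*

*(a) $|E\Psi(t)-St|\le o(1)+|t|\{o(1)+C\omega(|t|/\sqrt N)\}$, where the $o(1)$ terms are free of $t$;*

*(b) $\Psi(t)=W+St+o_p(1)$ for each fixed $t$.*

*Proof.* For $s$ near $\sigma(0)c_k$ we have $|F(s/\sigma_i)-F(s/\sigma(0))|\le CX_i$. This holds for $X_i\le x_0$ because $f$ is bounded near $c_k$, and for $X_i>x_0$ because $F$ is bounded. The $K_i$-weighted average of $F(s/\sigma_i)$ is therefore within $Ch$ of $F(s/\sigma(0))$. Since $F'(c_k)>0$, it follows that $s_k=\sigma(0)c_k+O(h)$ and $|\delta_{ik}|\le C(h+X_i)$.

We claim that for all $i$, $k$ and real $y$,

$$\big|\Pr\{Y_i\le P(X_i)+s_k+y\}-\tau_k-\delta_{ik}-f_ky\big|\le C\big\{|y|\,\omega(h+X_i+|y|)+X_i^3\big\}.\tag{A.5}$$

If $X_i\le x_0$ and $|y|\le x_0$, the probability is $F((s_k+y)/\sigma_i)+O(X_i^3)$, and

$$F\Big(\frac{s_k+y}{\sigma_i}\Big)-\tau_k-\delta_{ik}=\int_0^y\frac1{\sigma_i}f\Big(\frac{s_k+v}{\sigma_i}\Big)dv.\tag{A.6}$$

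The integrand is $f_k+O(\omega(h+X_i+|y|))$, which proves the claim in this case. Otherwise the left side of (A.5) is at most $1+f_k|y|$, while the expression in braces is at least $(1+|y|)/C$.

Apply (A.5) with $y_{ik}=z_{ik}^Tt/\sqrt N-r_i$, so that the event is the one in $\Psi(t)$. With $\lambda=|t|/\sqrt N$, the right side is at most $C(1+u_i)^{2p+2}(h^2+\lambda)\,\omega(h+\lambda)$. Multiply by $K_iz_{ik}/\sqrt N$ and sum. The terms in $\delta_{ik}$ and $r_i$ vanish by (A.3), leaving

$$|E\Psi(t)-\bar St|\le C\sqrt N(h^2+\lambda)\,\omega(h+\lambda)\le C\sqrt Nh^2\omega(h)+C|t|\,\omega(h+\lambda).\tag{A.7}$$

For the last inequality, consider $\lambda\le h^2$ and $\lambda>h^2$ separately. Condition R and $\omega(h+\lambda)\le\omega(h)+\omega(\lambda)$ now give (a).

For (b), fix $t$. The events indexed by $(i,k)$ in $\Psi(t)$ and in $W$ are nested. The mean squared difference of their indicators is thus the absolute difference of their probabilities, which is $o(1)(1+u_i)^{2p+2}$ by (A.5) and the bound on $\delta_{ik}$. Independence over $i$ and (A.1) give $\operatorname{Var}\{\Psi(t)-W\}\to0$. Since $EW=0$, (b) follows from (a). ∎

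**Lemma 2.** *Under Assumptions 1–6 and Condition R, $E|\hat t+S^{-1}W|^2\to0$.*

*Proof. Step 1: tails.* Hoeffding's (1963) inequality states that a sum of independent variables, bounded in absolute value by constants $b_i$, deviates from its mean by more than $x$ with probability at most $2\exp(-x^2/2\sum b_i^2)$. For each coordinate of $\Psi(t)$ or $W$, (A.1) gives $\sum b_i^2\le C$.

Together with Lemma 1(a), this yields a constant $\gamma>0$ with the following property. For $1\le R\le\gamma\sqrt N$, outside an event of probability at most $Ce^{-R^2/C}$,

$$\|\Psi(RS^{-1}v)-Rv\|_1\le R/2\qquad\text{for all }v\in\{\pm e_1,\dots,\pm e_{q+p}\}.$$

Choose $v$ with $v^T\hat t=\|\hat t\|_\infty$. Then (A.4) at $t=RS^{-1}v$ gives

$$\tfrac12R\,\|\hat t\|_\infty\le\Psi(t)^T\hat t\le\Psi(t)^Tt\le CR^2 .$$

Hence

$$\Pr(|\hat t|>CR)\le Ce^{-R^2/C}\qquad(1\le R\le\gamma\sqrt N).\tag{A.8}$$

*Step 2: the limit.* By Step 1, $(\hat t,W)$ is tight. Let $(U,Z)$ be any subsequential limit in distribution. By (A.4) and Lemma 1(b), almost surely

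$$(Z+St)^T(U-t)\le0$$

for all rational $t$, and so for all $t$. Take $t=U-\varepsilon(Z+SU)$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. This gives $Z+SU=0$. Hence $\hat t+S^{-1}W\to0$ in probability.

*Step 3: second moments.* This step is needed only because the statistic uses the exact variance. Since $W$ has bounded fourth moments, it remains to show that $|\hat t|^2$ is uniformly integrable. In view of (A.8), a crude bound on $\hat t$ will do.

The check function satisfies $\rho_k(x-y)-\rho_k(x)\ge\tau_1|y|-2\min(|x|,|y|)$. With $D=\hat\theta_p-\theta^\circ$, the inequality $L(\hat\theta_p)\le L(\theta^\circ)$ therefore gives

$$\frac{\tau_1}N\sum_{i,k}K_i|z_{ik}^TD|\le\frac2N\sum_{i,k}K_i\min\big(|Y_i-z_{ik}^T\theta^\circ|,\ |z_{ik}^TD|\big).$$

The left side is at least $|D|/C$. Indeed, $M_j=N^{-1}\sum K_i|z_{ik}^TD|^j$ satisfies $M_1M_3\ge M_2^2$, $M_2\ge|D|^2/C$ and $M_3\le C|D|^3$. On the right, the terms with $X_i>x_0$ total at most $Ch|D|$, because $1<hu_i/x_0$ for them, and they can be absorbed into the left side. In the remaining terms, $|Y_i-z_{ik}^T\theta^\circ|\le C(1+|\epsilon_i|)$.

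Write $\xi_i=|\epsilon_i|\,I(|\epsilon_i|>\sqrt N)$, so that $|\epsilon_i|\le\sqrt N+\xi_i$. We obtain

$$|\hat t|\le CN+C\zeta,\qquad\zeta=N^{-1/2}\sum_iK_i\xi_i .$$

Since $\sqrt N\xi_i\le\xi_i^2$ and $E\epsilon^2<\infty$, we have $E\zeta^2\le CE\xi_1^2+C(E\xi_1^2)^2\to0$. By (A.8), the fourth moment of $\min(|\hat t|,CN)$ is at most $C+CN^4e^{-N/C}$, which is bounded. As $|\hat t|\le\min(|\hat t|,CN)+C\zeta$, uniform integrability follows. ∎

*Proof of Theorem 1.* Apply Lemma 2 to the fits of degrees $1$ and $p$. By (A.2) and $\sum_ks_k=0$, the centers contribute $m(0)+a\kappa-a\kappa+o(N^{-1/2})$ to $\hat m^{\rm bc}$. Therefore

$$\hat m^{\rm bc}-m(0)=-\frac1N\sum_iK_i\sum_kg_k(u_i)\eta_{ik}+o_{L^2}(N^{-1/2}).\tag{A.9}$$

The terms of the sum over $i$, including the factor $1/N$, are independent, centered and bounded by $C/N$. Since $E\eta_{ik}\eta_{ik'}=\tau_{kk'}$, their variances add up to $\{V+o(1)\}/N$ by (A.1).

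To see that $V>0$, let $\iota=e_1+\dots+e_q$. In every degree $z_{p,k}^T\iota=1$, so $\sum_kf_k\int_0^\infty z_{p,k}K\,du=S_p\iota$. Hence

$$\sum_kf_k\int_0^\infty g_kK\,du=\ell^T\iota-a\,e_{q+2}^T\iota=1,$$

and some $g_k$ is a nonzero polynomial. The matrix $(\tau_{kk'})$ is positive definite, being the covariance of a Brownian bridge at distinct interior points. Thus $V>0$.

Now subtract (A.9) for the lower side from (A.9) for the upper side. The error $\hat\tau^{\rm bc}_{\rm sharp}-\tau_{\rm sharp}$ is a sum of independent centered variables plus a remainder. The sum has variance $\varsigma^2\{1+o(1)\}$, where $\varsigma^2=V_+/N_++V_-/N_-$, and the remainder is $o_{L^2}(\varsigma)$. This proves the variance formula. The summands are uniformly $o(\varsigma)$, so Lindeberg's theorem gives the normal limit. ∎

*Proof of Theorem 2.* Apply (A.9) four times and group the terms by observation. Under the null hypothesis, $\tilde\tau^{\rm bc}$ is a sum of independent centered variables that are uniformly $o(\sqrt{v_n})$, plus a remainder $o_{L^2}(\sqrt{v_n})$. By the variance condition, both bounds are negligible relative to the standard deviation. Lindeberg's theorem applies. ∎

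## S.3 Proofs for Section 4

*Proof of Proposition 1.* Let $W_p$ denote $W$ in degree $p$. Put $U_p=-S_p^{-1}W_p$, and split $U_2$ into its first $q+1$ coordinates $U_2^*$ and its last coordinate $B$.

Let $a+a'u$ be the projection of $u^2$ on $1,u$ in $L^2(K\,du)$ over $[0,\infty)$, and put $w=(a,\dots,a,a')^T$. The first $q+1$ rows of $S_2$ are $(S_1,\ S_1w)$, and the first $q+1$ coordinates of $W_2$ are $W_1$. Hence $U_1=U_2^*+Bw$, so

$$\ell^TU_1-aB=\ell^TU_2 .$$

Both claims follow from Lemma 2, (A.2) and $\operatorname{Var}(W_2)\to\Sigma_2$. ∎

For Remark 2, the last identity shows that using $\operatorname{Cov}(\ell^TU_2,B)$ in place of $\operatorname{Cov}(\ell^TU_1,B)$ adds $2a^2\operatorname{Var}(B)$ to the variance. Take $q=1$ and $K(u)=(1-|u|)_+$. Up to a common factor, the variances of $\ell^TU_2$ and $aB$ tend to

$$\int_0^1(12-60u+60u^2)^2K^2du=\frac{72}7,\qquad\int_0^1(6-48u+60u^2)^2K^2du=\frac{108}{35}.$$

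The overstatement factor is $1+2(108/35)/(72/7)=8/5$.

*Proof of Proposition 2.* Take $q=p=2$ and $K(u)=I(|u|\le1)$. Let $|X_\pm|$ be uniform on $[0,1]$, with $n_\pm=n$ and $h_\pm=n^{-1/(5+2\alpha)}$. Then Assumption 6 holds and $\sqrt Nh^{2+\alpha}=1$.

Below the cutoff take $m=0$, $\sigma=1$ and normal errors, so that (A.9) holds there. Above it take $m(x)=x^2$ and $\sigma(x)=1+x$. Choose a positive, symmetric, $\alpha$-Hölder density with unit variance such that

$$f(c+y)=f(c)(1+b|y|^\alpha)\quad\text{for small }|y|,$$

where $c=c_2=-c_1$ and $b>0$. Such a density is obtained by modifying a normal density near its terciles, preserving the mass on either side of each, and rescaling. Use $\omega(y)=y+y^\alpha$.

For the quadratic fit $r_i=0$, so the term $\sqrt Nh^2\omega(h)$ in (A.7) improves to $\sqrt Nh^3\to0$. Lemmas 1 and 2 therefore hold for that fit.

For the linear fit, $r_i=h^2\{\pi(u_i)+o(1)\}$ uniformly over $u_i\le1$, where $\pi(u)=u^2-u+\frac16$. The equation defining $s_k$ gives $s_k=c_k(1+h/2)+o(h)$, and so $s_k/\sigma_i=c_k+c_kh(\frac12-u_i)+o(h)$. For fixed $t$ we have $y_{ik}=O(h^2)$, and (A.6) at $y=y_{ik}$ equals

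$$f(c)\,y_{ik}\big\{1+b(ch)^\alpha|u_i-\tfrac12|^\alpha+o(h^\alpha)\big\}.$$

Sum as in Lemma 1, using (A.3). By polynomial approximation, the convergence in (A.1) extends to continuous functions on $[0,1]$. We obtain

$$E\Psi(t)\to St-bc^\alpha f(c)\sum_k\int_0^1z_{1,k}(u)\,\pi(u)\,|u-\tfrac12|^\alpha du=S(t-\Delta\iota).$$

The equality holds because $z_{1,k}$ is affine and the rest of the integrand is symmetric about $\frac12$. Here

$$\Delta=bc^\alpha\int_0^1\pi(u)|u-\tfrac12|^\alpha du=\frac{b\,(c/2)^\alpha\,\alpha}{6(1+\alpha)(3+\alpha)}>0 .$$

The term $\sqrt Nh^2\omega(h)$ in (A.7) is bounded. The proof of Lemma 2 therefore applies with $R$ above a fixed constant in Step 1, and with $W-\Delta S\iota$ in place of $W$. Above the cutoff, (A.9) thus acquires the extra term $\Delta/\sqrt N$. It follows that $t^{\rm adj}_{\rm sharp}\xrightarrow{d}\mathcal N(\delta,1)$ with $\delta=\Delta/\sqrt{V_++V_-}>0$. ∎
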